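# Below the Ball Constant: Negatively Correlated Sampling for Monte-Carlo Integration of Differentiable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the constant $1/12$ in the mean squared error of adaptive stratified Monte-Carlo can be lowered when hyper-cubic strata are given up, while the allocation still depends only on the norm of the gradient. We prove that no strongly Rayleigh scheme, and in particular no stratified or determinantal one, goes below $1/(2\pi e)$. This is the limit, in high dimension, of the constant that ball-shaped strata would give. We then show that negatively correlated schemes can do twice as well, and no better. Their optimal constant is half that of the ball, up to a factor $1+O(1/d)$, and an adaptive algorithm based on the local pivotal method reaches it. An explicit three-point rule already beats the disc in the plane.

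## 1 Introduction

The problem studied here is to integrate a $C^1$ function $f$ over $Q=[0,1]^d$ from $n$ evaluations. Carpentier and Munos [1] draw one random point in each of $n$ hyper-cubes, whose sizes are adapted to $\|\nabla f\|_2$. They identify the best asymptotic mean squared error of such a strategy as

$$\frac1{12}\,\frac{\mathcal N(\|\nabla f\|_2)}{n^{1+2/d}},\qquad\text{where}\quad \mathcal N(g)=\Big(\int_Q g^{\frac d{d+1}}\Big)^{\frac{2(d+1)}d}.$$

They remark that the factor $1/12$ is specific to the cube, and that balls would give another one but cannot partition the domain. If $\omega_d$ is the volume of the unit ball, that other factor is

$$G_d=\frac{\omega_d^{-2/d}}{d+2},\qquad G_2=\frac1{4\pi},\qquad \lim_{d\to\infty}G_d=\frac1{2\pi e}.$$

For partitions, the situation is understood through quantization theory. No shape does better than $G_d$, and Voronoi cells of good lattices approach it in high dimension [3, 4].

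A partition is however only one way of making the samples in different regions negatively correlated. Determinantal processes are another [5, 9]. The Ginibre and Bergman processes have the rate $n^{-1-2/d}$, with constant $1/(4\pi)$ [6, 7, 8]. A third way is the local pivotal method [11, 12], which has been proposed for Monte-Carlo integration as an automatic form of stratification [13]. We know of no earlier proof that a negatively correlated scheme goes below $G_d$, and of no sharp bound on what such schemes can gain.

**Contributions:** We determine the optimal constant in high dimension under two standard notions of negative dependence, the strong Rayleigh property [10] and pairwise negative correlation. The two answers differ by a factor of two.

- Every strongly Rayleigh scheme has constant at least $1/(2\pi e)$, in every dimension. The proof extends the strong subadditivity of quantum entropy to these processes.
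- The optimal constant of negatively correlated schemes is $(1+O(1/d))\,G_d/2$, which tends to $1/(4\pi e)$. Here the lower bound is short, and the main work is to show that the local pivotal method matches it.
- The lower bounds hold for oracles that are given the size of the gradient everywhere. The upper bounds are reached on every $C^1$ function without this information.

Section 2 defines the classes of schemes. Section 3 states the lower bounds and works out a planar example. Section 4 describes the algorithm, and Section 5 gives the main results. The longer proofs are in the Supplementary Material.

## 2 Setting

A *scheme with budget $n$* is a random probability measure $\xi=\sum_{i\le n}W_i\delta_{X_i}$ whose expectation is Lebesgue measure on $Q$. The estimate $\xi(f)=\sum_iW_if(X_i)$ is unbiased and exact on constants. We write $V_\xi(f)$ for its variance, and $|A|$ for the volume of $A$.

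A point process $\mathcal X$ is *strongly Rayleigh* if, for every finite Borel partition $(A_m)$ of $Q$, the polynomial $\mathbb E\prod_m z_m^{\mathcal X(A_m)}$ has no zero with all $\operatorname{Im}z_m>0$. Examples are independent points and determinantal processes with a Hermitian projection kernel. We compare three classes of schemes.

- **Stratified (St).** Here $\xi=\sum_k|\Omega_k|\delta_{X_k}$, where $(\Omega_k)$ is any measurable partition and the $X_k$ are independent and uniform in $\Omega_k$.
- **Strongly Rayleigh (SR).** Here $\xi=\sum_kw_k\mathcal X_k$, where the $w_k>0$ are numbers and the $\mathcal X_k$ are independent strongly Rayleigh processes of fixed sizes $N_k$, with $\sum_kN_k\le n$. Their supports may overlap.
- **Negatively correlated (NC).** Here $\operatorname{Cov}(\xi(A),\xi(B))\le0$ for all disjoint Borel sets $A,B$.

A scheme of the first two classes may itself be drawn at random from its class. We have $\mathrm{St}\subset\mathrm{SR}\subset\mathrm{NC}$ (see Appendix C, Step 1).

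The *constant* of a class $\mathcal C$ is defined on the coordinate functions:

$$\ell(\xi)=\frac1d\sum_{j=1}^dV_\xi(x_j),\qquad \kappa_d(\mathcal C)=\inf\big\{n^{1+2/d}\,\ell(\xi):\ n\ge1,\ \xi\in\mathcal C\text{ has budget }n\big\}.$$

A grid of hyper-cubes gives $1/12$. Theorem 2 will show that this constant carries over to all $C^1$ functions.

Among functions $0\le h\le1$ of given integral, the indicator of a ball has the least second moment. Thus, for every $x$,

$$\int h(y)\,\|y-x\|_2^2\,dy\ \ge\ d\,G_d\Big(\int h\Big)^{1+2/d}.\tag{1}$$

A stratified scheme therefore has $\ell(\xi)\ge G_d\sum_k|\Omega_k|^{2+2/d}$, and by convexity $\kappa_d(\mathrm{St})\ge G_d$.

## 3 Discussion on the optimal asymptotic constant

### 3.1 Lower bounds on the mean squared error

We start with a continuous form of the Sen–Yates–Grundy variance formula of survey sampling. It is proved in Appendix A.

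**Lemma 1.** *Let $\xi\in\mathrm{NC}$ have budget $n$. There is a symmetric function $u:Q^2\to[0,1]$ such that, for every bounded Borel $f$,*

$$V_\xi(f)=\frac12\iint u(x,y)\,\big(f(x)-f(y)\big)^2\,dx\,dy.$$

*The function $w(x)=\int u(x,y)\,dy$ satisfies $\int_Q1/w\le n$.*

For a stratification, $u(x,y)$ indicates that $x$ and $y$ share a stratum. Even if the strata were balls, $u(x,\cdot)$ would be a ball that merely *contains* $x$. By (1), the best conceivable $u(x,\cdot)$ is a ball *centered* at $x$, for which the mean squared distance to $x$ is half as large. This ideal case corresponds to the step pair correlation function of Torquato and Stillinger [16].

We now consider an oracle that is given a pointwise bound $g$ on $\|\nabla f\|_2$ and chooses its schemes accordingly.

**Theorem 1.** *Let $d\ge1$. Put $c=G_d/2$ if $\mathcal C=\mathrm{NC}$, and $c=1/(2\pi e)$ if $\mathcal C=\mathrm{SR}$. Then $\kappa_d(\mathcal C)\ge c$. Moreover, for every continuous $g\ge0$ on $Q$ and every sequence of schemes $\xi_n\in\mathcal C$ with budget $n$,*

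$$\sup_{f\in C^\infty:\ \|\nabla f\|_2\le g}\ \limsup_{n\to\infty}\ n^{1+2/d}\,V_{\xi_n}(f)\ \ge\ c\,\mathcal N(g).$$

The two cases are proved in Appendices B and C. The hard function does not depend on $n$.

### 3.2 An intuition of a good scheme: three points in a hexagon

To go below the ball, one can draw more candidates than needed, pair them according to where they fell, and keep one candidate per pair. The function is evaluated only at the points kept.

Cut a regular hexagon into six equilateral triangles, and draw independent uniform points $Y_1,\dots,Y_6$ in them, in cyclic order. There are two ways to form three pairs of consecutive points. Choose the one with the smaller sum of squared distances. In each pair, keep one point by a fair coin, and give it the weight of two triangles.

**Lemma 2.** *This rule gives $\kappa_2(\mathrm{NC})\le\dfrac{1021}{7560\sqrt3}<0.078$, whereas $G_2>0.0795$.*

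*Proof.* Tile $Q$ with small hexagons and apply the rule independently in each. The $O(\sqrt n)$ hexagons cut by the boundary are treated as ordinary strata, and their contribution is negligible.

The candidates form a stratified sample. Given the candidates, the coins preserve the mean of each weight and do not increase the mean product of two distinct weights. Hence the scheme is in NC.

Consider a hexagon of side $1$ centered at $0$, and let

$$Z=\sum_i(-1)^i\|Y_i-Y_{i+1}\|_2^2=-2\sum_i(-1)^i\langle Y_i,Y_{i+1}\rangle .$$

We have $\mathbb E\|Y_i-\mathbb EY_i\|_2^2=1/12$ and $\mathbb E\|Y_i-Y_{i+1}\|_2^2=1/2$. In units of the squared area of a triangle, the candidates thus contribute $1/2$ to the sum of the two coordinate variances, and the coins contribute $3/2-\mathbb E|Z|/2$.

Asymptotically there are $n/3$ hexagons, with squared side $2/(\sqrt3\,n)$ and triangles of area $1/(2n)$. So

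$$n^2\,\ell(\xi)\longrightarrow\frac{2-\mathbb E|Z|/2}{12\sqrt3}.$$

Write $Y_i=r_iq_i$, where $q_i$ is uniform on the $i$-th edge and $r_i$ is independent of $q_i$, with mean $2/3$. If $t_i\in[-\frac12,\frac12]$ is the position of $q_i$ on its edge, then

$$\langle q_i,q_{i+1}\rangle=\tfrac38+\tfrac12t_it_{i+1}+\tfrac34(t_i-t_{i+1}).$$

The part of $\mathbb E[Z\mid t]$ that is odd in $t$ is therefore $-\frac43\sum_i(-1)^it_i$. Jensen's inequality, the symmetry $t\mapsto-t$ and the Irwin–Hall formula give

$$\mathbb E|Z|\ \ge\ \frac43\,\mathbb E\Big|\sum_it_i\Big|=\frac43\cdot\frac{2\,(3^7-6\cdot2^7+15)}{7!}=\frac{239}{315}.\qquad\square$$

## 4 The Algorithm LMC-Pivot

### 4.1 Algorithm LMC-Pivot

The algorithm keeps the two layers of hyper-cubes of [1]. It replaces the single point of each sub-stratum by a copy of a *pattern*, that is, a fixed scheme with budget $S$. Our pattern is the closest-pair version of the local pivotal method, applied to independent candidates as in [13].

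> **Pivot$(S)$**
>
> 1. Draw $S^2$ independent uniform candidates $Y_i\in Q$ and set $\pi_i=1/S$. Call $i$ *undecided* while $0<\pi_i<1$.
> 2. Take the two closest undecided candidates $i,j$, and replace $(\pi_i,\pi_j)$ by $(\pi_i+D,\pi_j-D)$. Here $D$ has mean zero and takes the two values $\min(1-\pi_i,\pi_j)$ and $-\min(\pi_i,1-\pi_j)$.
> 3. Repeat step 2 until all candidates are decided, and return $\xi_S=\frac1S\sum_i\pi_i\delta_{Y_i}$.

Each step decides at least one candidate. Since $\sum_i\pi_i=S$, an undecided candidate is never left alone, and exactly $S$ points are selected.

> **LMC-Pivot.** Input: a large budget $n$, a pattern $\xi$ with budget $S$, and $\eta\in(0,1)$.
>
> 1. Cut $Q$ into $K=\lfloor n^{1/(2d)}\rfloor^d$ equal hyper-cubes $\Omega_k$. Evaluate $f$ at one vertex of $\Omega_k$ and at the $d$ adjacent vertices. Let $\hat g_k$ be the norm of the vector of difference quotients.
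> 2. Set $p_k=(1-\eta)\,\hat g_k^{d/(d+1)}\big/\sum_i\hat g_i^{d/(d+1)}+\eta/K$, or $p_k=1/K$ if all $\hat g_i$ vanish.
> 3. Cut $\Omega_k$ into $M_k=\big\lfloor\big(p_k(n-(d+1)K)/S\big)^{1/d}\big\rfloor^d$ equal hyper-cubes.
> 4. In each of these, place an independent rescaled copy of $\xi$, transformed by a uniformly random symmetry of the cube. Return the sum $\hat\mu_n$ of their estimates, weighted by volume.

### 4.2 Upper bound on the variance of the pattern

For $d\ge7$, set $\epsilon_d=e\sqrt{d/2}\,(2/e)^{d/2}$ and

$$A_d=125^{2/d}\,\frac{d+2}{d-6}+4\,\frac{d+2}{d-2}\,\big(8\sqrt{\epsilon_d}\big)^{1-2/d}=1+O(1/d).$$

**Lemma 3.** *The pattern $\xi_S$ is in $\mathrm{NC}$. For $d\ge7$,*

$$\limsup_{S\to\infty}S^{1+2/d}\,\ell(\xi_S)\le A_d\,\frac{G_d}2 .$$

The proof is in Appendix D.

### 4.3 Remarks

**Why the exchanges are short.** Let $r$ be the radius of a ball of volume $1/S$. Mass is exchanged over a distance larger than $R$ only when the undecided candidates are all more than $R$ apart. A volume argument makes this rare for $R$ beyond $2r$, which would lose a factor of four in the variance. We show that the sample is too random to contain a large well-separated subset, and this replaces $2r$ by $(1+O(1/d))\,r$.

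**The pairing must depend on earlier draws.** Pivotal sampling on a fixed population, along a tournament fixed in advance, is strongly Rayleigh [15]. If it is used to select cells of a fixed partition, with one uniform point in each selected cell, Theorem 1 keeps its constant at or above $1/(2\pi e)$.

## 5 Main results

### 5.1 Asymptotic error of algorithm LMC-Pivot

**Theorem 2.** *For any pattern $\xi$ with budget $S$, LMC-Pivot is unbiased and uses at most $n$ evaluations. For every $f\in C^1(Q)$,*

$$\limsup_{n\to\infty}n^{1+2/d}\,\mathbb E\Big(\hat\mu_n-\int_Q f\Big)^2\le\frac{S^{1+2/d}\,\ell(\xi)}{(1-\eta)^{1+2/d}}\ \mathcal N(\|\nabla f\|_2).$$

The proof is in Appendix E. For fixed $f$, the scheme of step 4 belongs to the same class as the pattern. So $1/12$ can be replaced by any number larger than $\kappa_d(\mathcal C)$, within the class $\mathcal C$ and for all $C^1$ functions at once.

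### 5.2 The optimal constants

**Theorem 3.**

1. *For $d\ge7$, $\ \frac12G_d\le\kappa_d(\mathrm{NC})\le\frac12A_dG_d$. In particular $\kappa_d(\mathrm{NC})\to\frac1{4\pi e}$ as $d\to\infty$.*
2. *For all $d$, $\ \frac1{2\pi e}\le\kappa_d(\mathrm{SR})\le\kappa_d(\mathrm{St})$. Both constants tend to $\frac1{2\pi e}$.*
3. *We have $\kappa_2(\mathrm{NC})<G_2\le\kappa_2(\mathrm{St})$, and $\kappa_d(\mathrm{NC})<\kappa_d(\mathrm{SR})$ for every $d\ge80$.*

*Proof.* Part 1 combines Theorem 1 and Lemma 3.

The lower bound in part 2 is Theorem 1. For the limit we use a result of Poltyrev, published in [4]: there are lattices in $\mathbb R^d$ whose Voronoi cell $P_d$ has volume $1$ and satisfies $\frac1d\int_{P_d}\|x\|_2^2\,dx\to1/(2\pi e)$. Intersecting a fine Voronoi tiling with $Q$ shows that $\kappa_d(\mathrm{St})\le\frac1d\int_{P_d}\|x\|_2^2\,dx$.

The planar case of part 3 is Lemma 2. For $d\ge80$, we have $A_d\le A_{80}<1.6$, and Stirling's bound gives $2\pi e\,G_d\le(e\sqrt{d/2})^{2/d}<1.08$. Hence $\kappa_d(\mathrm{NC})<0.87/(2\pi e)$. $\square$

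### 5.3 Discussion

**The scope of the lower bounds.** Theorem 1 assumes negative correlation, and an oracle that ignores the direction of the gradient. Both assumptions are needed. Antithetic pairs in each cube [2] give an error $o(n^{-1-2/d})$ on every fixed $C^1$ function. For $d\ge2$, so do strata that follow the level sets of $f$, as observed in [1].

**In fixed dimension.** The budget tends to infinity first, and the upper and lower bounds meet only as $d\to\infty$. We do not determine the exact constants for a given $d$. We also leave open whether negatively correlated schemes beat the ball in every dimension $d\ge2$.

## Conclusion

In high dimension, changing the shape of the strata divides the error of [1] by at most $\pi e/6$. Strongly Rayleigh sampling gains nothing more. Negatively correlated sampling gains exactly one further factor of two.

| Sampling schemes | Lower bound for every $d$ | Optimal constant as $d\to\infty$ | Gain over cubes |
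|---|---|---|---|
| Hyper-cubic strata [1] | $1/12$ | $1/12$ | $1$ |
| Arbitrary strata [3, 4] | $G_d$ | $1/(2\pi e)$ | $1.42$ |
| Strongly Rayleigh | $1/(2\pi e)$ | $1/(2\pi e)$ | $1.42$ |
| Negatively correlated | $G_d/2$ | $1/(4\pi e)$ | $2.85$ |

Negative association lies between the last two rows, and its optimal constant remains to be found.

## References

[1] A. Carpentier, R. Munos. Adaptive stratified sampling for Monte-Carlo integration of differentiable functions. NIPS 2012, arXiv:1210.5345.

[2] S. Haber. A modified Monte-Carlo quadrature II. *Math. Comp.* 21, 1967.

[3] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory* 28, 1982.

[4] R. Zamir, M. Feder. On lattice quantization noise. *IEEE Trans. Inf. Theory* 42, 1996.

[5] R. Bardenet, A. Hardy. Monte Carlo with determinantal point processes. *Ann. Appl. Probab.* 30, 2020.

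[6] B. Rider, B. Virág. The noise in the circular law and the Gaussian free field. *IMRN*, 2007.

[7] T. Lemoine, R. Bardenet. Monte Carlo methods on compact complex manifolds using Bergman kernels. Preprint, 2024.

[8] Y. Kordyukov. Monte Carlo methods on compact symplectic manifolds. arXiv:2608.07021.

[9] H.-S. Tran, P. Gupta, R. Bardenet, S. Ghosh. State-of-art minibatches via novel DPP kernels. arXiv:2605.13127.

[10] J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 2009.

[11] J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85, 1998.

[12] A. Grafström, N. Lundström, L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics* 68, 2012.

[13] M. Olofsson, A. Grafström, N. Lundström. Enhancing precision with the local pivotal method. arXiv:2305.02446.

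[14] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. FOCS 2001.

[15] P. Brändén, J. Jonasson. Negative dependence in sampling. *Scand. J. Stat.* 39, 2012.

[16] S. Torquato, F. Stillinger. Local density fluctuations, hyperuniformity, and order metrics. *Phys. Rev. E* 68, 2003.

[17] A. Lewis, P. Parrilo, M. Ramana. The Lax conjecture is true. *Proc. Amer. Math. Soc.* 133, 2005.

[18] L. Gurvits. Combinatorics hidden in hyperbolic polynomials and related topics. Preprint, 2004.

[19] P. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum* 7, 2023.

[20] E. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.* 14, 1973.

[21] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

# Supplementary Material

## A Proof of Lemma 1

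The measure $M=\mathbb E[\xi\otimes\xi]$ satisfies $M(A\times B)\le|A||B|$ for disjoint $A,B$. Countably many such products cover the complement of the diagonal. So, off the diagonal, $M$ has a symmetric density $1-u$ with $0\le u\le1$.

The marginals of $M$ are Lebesgue measure, so its diagonal part is $w(x)\,dx$. Therefore

$$V_\xi(f)=\int wf^2-\iint u(x,y)f(x)f(y)\,dx\,dy,$$

which is the stated formula.

Merge coinciding points of $\xi$, and let $h=1/(w+\delta)$ with $\delta>0$. By Cauchy–Schwarz,

$$\Big(\int h\Big)^2=\Big(\mathbb E\sum_iW_ih(X_i)\Big)^2\le n\,\mathbb E\sum_iW_i^2h(X_i)^2=n\int wh^2\le n\int h.$$

Let $\delta\to0$. $\square$

## B Proof of Theorem 1 for negatively correlated schemes

Steps 0 and 1 are also used in Appendix C.

**Step 0: Test functions.** We may assume $g\not\equiv0$. Fix $\varepsilon\in(0,1)$. There are finitely many disjoint closed cubes $C_a\subset\{g>0\}$, numbers $g_a>0$, and smooth functions $f_1,\dots,f_d$ with $\|\nabla f_j\|_2\le g$, such that

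$$f_j=\pm g_ax_j+\text{const on }C_a,\qquad\sum_a|C_a|\,g_a^{\frac d{d+1}}>\int g^{\frac d{d+1}}-\varepsilon.\tag{2}$$

To build them, take a smooth $\tilde g\ge0$, compactly supported in $(0,1)^d$, with $\tilde g<g$ on its support. Choose it constant and positive on each of finitely many disjoint cubes, on whose union the integral of $\tilde g^{d/(d+1)}$ exceeds $\int g^{d/(d+1)}-\varepsilon$.

Let $T$ be smooth and $1$-periodic with $|T'|\le1$. Choose it with slopes $+1$ and $-1$ on two intervals per period, of the same length close to $1/2$. Put $f_j(x)=\tilde g(x)T(mx_j)/m$. For large $m$ the gradient bound holds. The $C_a$ are the products of these intervals, scaled by $1/m$, that lie in one of the chosen cubes.

Let $\chi$ be smooth and supported in some $C_a$. A nonzero multiple of $\chi$ satisfies the gradient bound. If $n^{1+2/d}V_{\xi_n}(\chi)$ is unbounded, the theorem follows. We may thus assume that

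$$n\,V_{\xi_n}(\chi)\to0\quad\text{for every such }\chi.\tag{3}$$

It then suffices to bound $\liminf_n n^{1+2/d}\,\frac1d\sum_jV_{\xi_n}(f_j)$ from below, and to let $\varepsilon\to0$.

**Step 1: Optimal allocation.** Let $\mu$ be a measure, and let $\gamma\ge0$ and $w>0$ be functions with $\int w^{-1}d\mu\le n$. Hölder's inequality gives

$$\int\gamma^2w^{1+2/d}\,d\mu\ \ge\ n^{-1-2/d}\Big(\int\gamma^{\frac d{d+1}}d\mu\Big)^{\frac{2(d+1)}d}.\tag{4}$$

**Step 2: Coordinate functions.** Lemma 1, (1) and (4) give

$$\ell(\xi)\ge\tfrac12G_d\int w^{1+2/d}\ge\tfrac12G_d\,n^{-1-2/d}.$$

Hence $\kappa_d(\mathrm{NC})\ge G_d/2$.

**Step 3: General $g$.** Choose closed cubes $C_a'$ in the interiors of the $C_a$, large enough that the inequality in (2) still holds for them. Let $\chi_a$ be smooth, equal to $1$ on $C_a'$ and supported in $C_a$. With $u,w$ given by Lemma 1 for $\xi_n$, set

$$E_a=\Big\{x\in C_a':\ \int_{Q\setminus C_a}u(x,y)\,dy>\varepsilon\,w(x)\Big\}.$$

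Lemma 1 gives $\varepsilon\int_{E_a}w\le V_{\xi_n}(\chi_a)$. By Cauchy–Schwarz and (3), $|E_a|^2\le n\int_{E_a}w\to0$.

For $x\in C_a'\setminus E_a$, apply (1) to $u(x,\cdot)\mathbf 1_{C_a}$. This yields

$$\frac1d\sum_jV_{\xi_n}(f_j)\ \ge\ \frac{G_d}2(1-\varepsilon)^{1+2/d}\sum_a\int_{C_a'\setminus E_a}g_a^2\,w^{1+2/d}.$$

We conclude by (4) and (2). $\square$

## C Proof of Theorem 1 for strongly Rayleigh schemes

For a stratification, the bound $1/(2\pi e)$ is Shannon's argument applied to the entropy of a point given its stratum. A strongly Rayleigh process has no strata, so we construct a substitute for this conditional entropy. We use two published results.

**Helton–Vinnikov theorem, in the form of [17].** *Let $p(t,a,b)$ be a real homogeneous polynomial of degree $N$, with $p(1,0,0)=1$ and with only real roots in $t$ for all real $a,b$. Then $p=\det(tI+aF+bH)$ for some real symmetric $N\times N$ matrices $F,H$.*

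**Frenkel's formula [19].** *For positive semidefinite matrices $A,B$ with $\ker B\subset\ker A$,*

$$\operatorname{tr}A(\log A-\log B)=\operatorname{tr}(A-B)+\int_{\mathbb R}\frac{\operatorname{tr}\big((1-t)A+tB\big)_-}{|t|\,(t-1)^2}\,dt,$$

*where $\operatorname{tr}(\cdot)_-$ is the sum of the absolute values of the negative eigenvalues.*

The first result is known to transfer inequalities on two matrices to hyperbolic polynomials [18]. Strong subadditivity [20] involves more than two matrices, and Frenkel's formula is what reduces it to two.

In Steps 1 to 4, $\mathcal X$ is a single strongly Rayleigh process with $N$ points and intensity measure $\rho$. All functions are bounded and Borel.

**Step 1: Eigenvalues of a function.** Let $P_f(t)=\mathbb E\prod_{x\in\mathcal X}(t-f(x))$. For simple $f$, the definition shows that $P_f$ has no root with positive imaginary part, so all its roots are real. By uniform approximation this holds for every $f$. Call the roots $\lambda_1(f),\dots,\lambda_N(f)$. They lie in $[\inf f,\sup f]$.

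The coefficients of $t^{N-1}$ and $t^{N-2}$ give

$$\sum_i\lambda_i(f)=\rho(f),\qquad\operatorname{Var}\mathcal X(f)=\rho(f^2)-\sum_i\lambda_i(f)^2.\tag{5}$$

For any two functions $f,h$, the Helton–Vinnikov theorem provides matrices $F,H$ with

$$\mathbb E\prod_{x\in\mathcal X}\big(t+af(x)+bh(x)\big)=\det(tI+aF+bH).\tag{6}$$

Thus $af+bh$ has the eigenvalues of $aF+bH$, and nonnegative functions correspond to positive semidefinite matrices. In particular $\sigma(f)=\sum_i\max(\lambda_i(f),0)$ satisfies

$$\sigma(f+h)\le\sigma(f)+\sigma(h).\tag{7}$$

Polarizing (5) for the indicators of two disjoint sets gives the covariance $-\operatorname{tr}FH\le0$. This shows that $\mathrm{SR}\subset\mathrm{NC}$.

**Step 2: Subadditivity of entropy.** Let $\phi(t)=-t\log t$. For nonnegative functions, define

$$\mathcal E(h)=\sum_i\phi(\lambda_i(h)),\qquad\Delta(h_1,\dots,h_M)=\sum_m\mathcal E(h_m)-\mathcal E\Big(\sum_mh_m\Big).$$

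Apply Frenkel's formula to $(F,F+H)$ and to $(H,F+H)$, and add. For $f,h\ge0$, this gives

$$\Delta(f,h)=\rho(f+h)-\int_0^\infty\frac{\sigma(sh-f)+\sigma(sf-h)}{s(1+s)^2}\,ds.\tag{8}$$

By (7), we get $\Delta(f+f',h+h')\ge\Delta(f,h)+\Delta(f',h')$. The same superadditivity holds for $M$-tuples, because

$$\Delta(h_1,\dots,h_M)=\sum_{m=2}^M\Delta(h_1+\dots+h_{m-1},\,h_m).\tag{9}$$

For a finite partition $\mathcal P$ of a set $C$, put $\mathsf H(\mathcal P)=\Delta\big((\mathbf 1_A)_{A\in\mathcal P}\big)$. The common refinement of two partitions then satisfies

$$\mathsf H(\mathcal P\vee\mathcal P')=\mathsf H(\mathcal P')+\sum_{B\in\mathcal P'}\Delta\big((\mathbf 1_{A\cap B})_{A\in\mathcal P}\big)\le\mathsf H(\mathcal P')+\mathsf H(\mathcal P).\tag{10}$$

**Step 3: Overlapping strata for one function.** Fix $f$, and let $\lambda$ range over its distinct eigenvalues. Given $h$, take $F,H$ as in (6). Set $\nu_\lambda(h)=\operatorname{tr}(H\Pi_\lambda)$, where $\Pi_\lambda$ is the spectral projection of $F$. Differentiating (6) in $b$, at $a=-1$ and $b=0$, gives

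$$\mathbb E\sum_{i=1}^Nh(X_i)\prod_{l\ne i}(t-f(X_l))=P_f(t)\sum_\lambda\frac{\nu_\lambda(h)}{t-\lambda},$$

where the $X_i$ are the points of $\mathcal X$.

Hence $\nu_\lambda(h)$ does not depend on the choice of $F,H$, and it is linear in $h$. It is nonnegative for $h\ge0$, and $\sum_\lambda\nu_\lambda=\rho$. So each $\nu_\lambda$ is a measure.

Taking $H=I$ shows that $\nu_\lambda(1)$ is the multiplicity of $\lambda$. Taking $H=F$ shows that $\nu_\lambda(f)=\lambda\,\nu_\lambda(1)$. By (5),

$$\operatorname{Var}\mathcal X(f)=\sum_\lambda\int(f-\lambda)^2\,d\nu_\lambda.\tag{11}$$

We have $\sigma(h)\ge\operatorname{tr}(H\Pi)$ for every orthogonal projection $\Pi$, so $\sigma(h)\ge\sum_\lambda\max(\nu_\lambda(h),0)$. Insert this in (8), use the scalar case of (8) for each $\lambda$, and sum as in (9). For a partition $\mathcal P$ of $C$, we obtain

$$\mathsf H(\mathcal P)\le\sum_\lambda\nu_\lambda(C)\sum_{A\in\mathcal P}\phi\Big(\frac{\nu_\lambda(A)}{\nu_\lambda(C)}\Big),\tag{12}$$

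where terms with $\nu_\lambda(C)=0$ are omitted.

The measures $\nu_\lambda$ depend on $f$. Inequality (10) is what allows us to combine those of $d$ different functions.

**Step 4: Variance on a cube.** Suppose that $\rho\le dx/w$ for a number $w>0$. Let $C$ be a cube with $\rho(C)>0$, on which $f_j=\pm\gamma x_j+\text{const}$ for all $j$, with $\gamma>0$. Let $\nu^j_\lambda$ be the measures of Step 3 for $f_j$, and put

$$v(C)=\frac1{d\,\rho(C)}\sum_j\sum_\lambda\int_C(f_j-\lambda)^2\,d\nu_\lambda^j .$$

Let $\mathcal P_j$ cut $C$ into equal slabs orthogonal to the $j$-th axis, with $f_j$ varying by $\tau$ across each slab.

Consider a real random variable $Y$ with $\mathbb E(Y-\lambda)^2=v$, and a grid of step $\tau$. The entropy of the grid interval containing $Y$ is at most

$$\log\frac{\sqrt{2\pi e}\,(\sqrt v+\tau)}\tau .$$

Indeed, resample $Y$ uniformly in its interval, and use that the Gaussian maximizes differential entropy for a given second moment. This bound is concave in $v$. So (10), (12) and Jensen's inequality give

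$$\mathsf H(\mathcal P_1\vee\dots\vee\mathcal P_d)\le d\,\rho(C)\log\frac{\sqrt{2\pi e}\,\big(\sqrt{v(C)}+\tau\big)}\tau .$$

In the other direction, each cell $A$ of the common refinement has $\rho(A)\le(\tau/\gamma)^d/w$. Since $\phi$ is subadditive, $\mathcal E(\mathbf 1_A)\ge\phi(\rho(A))$. Therefore

$$\mathsf H(\mathcal P_1\vee\dots\vee\mathcal P_d)\ge\rho(C)\log\frac{w\gamma^d}{\tau^d}-\mathcal E(\mathbf 1_C).$$

Comparing the two bounds and letting $\tau\to0$, we get

$$v(C)\ \ge\ \frac{\gamma^2w^{2/d}}{2\pi e}\exp\Big(-\frac{2\,\mathcal E(\mathbf 1_C)}{d\,\rho(C)}\Big).\tag{13}$$

**Step 5: Coordinate functions.** Now let $\xi=\sum_kw_k\mathcal X_k$. Write $\rho_k$ and $\mathcal E_k$ for the objects attached to $\mathcal X_k$. If the scheme is drawn at random, every sum over $k$ below includes the expectation over this draw.

Unbiasedness gives $\sum_kw_k\rho_k=dx$, and in particular $\rho_k\le dx/w_k$ and $\sum_kw_kN_k=1$. Take $C=Q$ and $f_j=x_j$, so that $\mathcal E_k(\mathbf 1_Q)=0$. By (11), (13) and (4),

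$$\ell(\xi)\ge\frac1{2\pi e}\sum_kN_kw_k^{2+2/d}\ge\frac{n^{-1-2/d}}{2\pi e}.$$

**Step 6: General $g$.** We first show that the exponential factor in (13) is negligible. Let $\chi$ be smooth and supported in $C_a$, with $0\le\chi\le1$. By (5), $\operatorname{Var}\mathcal X_k(\chi)\le N_k$. Cauchy–Schwarz then gives $\sum_kw_k\operatorname{Var}\mathcal X_k(\chi)\le\sqrt{nV_{\xi_n}(\chi)}$. Using (5) again, for $\mathbf 1_{C_a}-\chi$,

$$\sum_kw_k\operatorname{Var}\mathcal X_k(C_a)\le2\sqrt{nV_{\xi_n}(\chi)}+2\int(\mathbf 1_{C_a}-\chi)^2 .$$

By (3), and since $\chi$ is arbitrary, the left side tends to $0$.

Next, (5) gives $\operatorname{Var}\mathcal X_k(C_a)=\sum_i\lambda_i(1-\lambda_i)$, where the $\lambda_i\in[0,1]$ are the eigenvalues of $\mathbf 1_{C_a}$. Also $\phi(\lambda)\le\sqrt{\lambda(1-\lambda)}$ on $[0,1]$. Since $\sum_kw_kN_k=1$, Cauchy–Schwarz yields

$$\sum_kw_k\,\mathcal E_k(\mathbf 1_{C_a})\le\Big(\sum_kw_k\operatorname{Var}\mathcal X_k(C_a)\Big)^{1/2}\longrightarrow0.\tag{14}$$

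Put $m_{ka}=w_k\rho_k(C_a)$, so that $\sum_km_{ka}=|C_a|$ and $\sum_{k,a}m_{ka}/w_k\le n$. Call $(k,a)$ *good* if $\mathcal E_k(\mathbf 1_{C_a})\le\varepsilon\rho_k(C_a)$. By (14), the total mass $m_{ka}$ of the other pairs tends to $0$.

The cubes $C_a$ are disjoint, so (11) and (13) give

$$\frac1d\sum_jV_{\xi_n}(f_j)\ \ge\ \frac{e^{-2\varepsilon/d}}{2\pi e}\sum_{(k,a)\text{ good}}m_{ka}\,g_a^2\,w_k^{1+2/d}.$$

We conclude by (4) and (2). $\square$

## D Proof of Lemma 3

Let $\mathcal X$ be the set of selected points. Call a set *$R$-separated* if all distances between its points exceed $R$. Let $\alpha(R)$ be the largest size of an $R$-separated subset of $\mathcal X$.

**Step 0: Moments of the sample.** We use the standard product inequality for pivotal rounding [14]. Given the candidates, each $\pi_i$ is a martingale. Each product of distinct $\pi_i$ is a supermartingale, because

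$$\mathbb E(\pi_i+D)(\pi_j-D)=\pi_i\pi_j-\mathbb ED^2 .$$

So $k$ given candidates are all selected with probability at most $S^{-k}$, with equality for $k=1$. Averaging over the candidates, we get for every Borel set $B\subset Q^k$

$$\mathbb E\,\#\{k\text{-tuples of distinct points of }\mathcal X\text{ in }B\}\le S^k|B|,\tag{15}$$

again with equality for $k=1$. The cases $k=1,2$ show that $\xi_S$ is a scheme and belongs to NC.

**Step 1: Decomposition of the variance.** Let $D_m$ be the mass exchanged at step $m$, and $R_m$ the distance between the two candidates. Martingale increments are orthogonal, so

$$S^2\ell(\xi_S)=\frac1{12}+\frac1d\,\mathbb E\sum_mD_m^2R_m^2,$$

where $1/12$ comes from drawing the candidates.

The sequence $R_m$ is nondecreasing and bounded by $\sqrt d$. The quantity $\Psi=\sum_i\pi_i(1-\pi_i)$ ends at $0$, and its conditional mean decrease at step $m$ is twice the conditional mean of $D_m^2$. Let $\Psi_R$ be its value at the first time the undecided candidates are $R$-separated. Then

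$$2\,\mathbb E\sum_mD_m^2\,\mathbf 1\{R_m>R\}=\mathbb E\Psi_R .$$

Now $\Psi_R$ is at most the sum of the undecided $\pi_i$ at that time. This sum is the conditional mean number of those candidates that are finally selected, and they form an $R$-separated subset of $\mathcal X$. Hence $\mathbb E\Psi_R\le\mathbb E\alpha(R)$.

Integrate against $R\,dR$ and substitute $R=rt$, where $r=(S\omega_d)^{-1/d}$. We obtain

$$S^{1+2/d}\ell(\xi_S)\le\frac{S^{2/d-1}}{12}+\frac{G_d}2\cdot\frac{d+2}d\int_0^{\sqrt d/r}2t\,\frac{\mathbb E\alpha(rt)}S\,dt.\tag{16}$$

**Step 2: Every set has many close pairs.** This is a form of Hoffman's eigenvalue bound. Let $b=\omega_dR^d$ and $\Theta=(1+R)^d$. We claim that every Borel set $A\subset Q$ satisfies

$$\frac1b\int_A|A\cap B(x,R)|\,dx\ \ge\ \frac{|A|^2}\Theta-\epsilon_d|A|.\tag{17}$$

At a frequency of norm $s$, the uniform law on the unit ball has Fourier transform $\Gamma(\frac d2+1)(2/s)^{d/2}J_{d/2}(s)$. The Bessel function $J_{d/2}$ is positive on $(0,d/2]$ and bounded by $1$ in absolute value. The transform is therefore at least $-\Gamma(\frac d2+1)(4/d)^{d/2}$, which is at least $-\epsilon_d$ by Stirling's bound.

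Place $Q$ in the torus of side $1+R$, and let $\mathcal T$ be convolution with the uniform law on $B(0,R)$. The left side of (17) is $\langle\mathbf 1_A,\mathcal T\mathbf 1_A\rangle$. The operator $\mathcal T$ fixes the constants, and all its eigenvalues are at least $-\epsilon_d$. Parseval's identity gives (17).

For $\beta>0$, let $A^-=\{x\in A:\ |A\cap B(x,R)|\le\beta b\}$. Applying (17) to $A^-$ yields

$$|A^-|\le\Theta\,(\beta+\epsilon_d).\tag{18}$$

**Step 3: Large separated subsets are unlikely.** We count in the manner of Kleitman and Winston [21]. Fix an integer $q\ge1$ and take $\beta=1/(qb)$. Let $Z_1,\dots,Z_{2q}$ be independent and uniform in $Q$, and let

$$U_i=Q\setminus\bigcup_{l<i}B(Z_l,R).$$

If the $Z_i$ are $R$-separated, then $Z_i\in U_i$ for all $i$. Whenever $Z_i\in U_i\setminus U_i^-$, we have $|U_{i+1}|<|U_i|-1/q$, and this can happen fewer than $q$ times. So $Z_i\in U_i^-$ for at least $q$ indices.

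By (18), successive conditioning and a union bound, the $Z_i$ are $R$-separated with probability at most $\binom{2q}q\big(\Theta(\beta+\epsilon_d)\big)^q$. With (15) and $q!\ge(q/e)^q$, this gives

$$\mathbb P\big(\alpha(R)\ge2q\big)\le\frac{S^{2q}}{(q!)^2}\big(\Theta(\beta+\epsilon_d)\big)^q\le\Big[\frac{e^2S^2}{q^2}\,\Theta\,\Big(\frac1{qb}+\epsilon_d\Big)\Big]^q .$$

Fix $t>0$ and take $R=rt$, so that $b=t^d/S$ and $\Theta\to1$ as $S\to\infty$. Choose $q=\lceil\delta S\rceil$ with $\delta=\max\big(\frac52t^{-d/3},\,4\sqrt{\epsilon_d}\big)$. The bracket is at most $e^2\Theta\,(\frac8{125}+\frac1{16})<0.94\,\Theta$, so the probability tends to $0$. Since $\alpha\le S$,

$$\limsup_{S\to\infty}\frac{\mathbb E\alpha(rt)}S\le\max\big(5t^{-d/3},\,8\sqrt{\epsilon_d}\big).\tag{19}$$

**Step 4: Final bound.** The balls of radius $R/2$ around an $R$-separated set are disjoint and lie in a cube of side $1+R$. Hence

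$$\frac{\alpha(rt)}S\le\min\Big(1,\Big(\frac{2(1+rt)}t\Big)^d\Big).$$

Since $rt\le\sqrt d$, the integrand in (16) has an integrable majorant independent of $S$. By the reverse Fatou lemma and (19), the upper limit of the integral is at most

$$\int_0^\infty2t\min(1,5t^{-d/3})\,dt+\int_0^\infty2t\min\big(8\sqrt{\epsilon_d},(2/t)^d\big)\,dt=\frac{d\cdot125^{2/d}}{d-6}+\frac{4d\,(8\sqrt{\epsilon_d})^{1-2/d}}{d-2}.$$

Inserting this in (16) proves the lemma. $\square$

## E Proof of Theorem 2

The algorithm makes at most $(d+1)K+S\sum_kM_k\le n$ evaluations. For fixed $f$ its sub-strata are deterministic, so the estimate is unbiased and the variances of the sub-strata add up. Constant functions are integrated exactly, so assume $f$ is not constant.

**Step 1: Variance on a sub-stratum.** After a random symmetry of the cube, the pattern has variance $\ell(\xi)\|\theta\|_2^2$ on the function $\langle\theta,x\rangle$. Let $\theta_k$ be the gradient of $f$ at the center of $\Omega_k$. On a sub-stratum $x_0+sQ\subset\Omega_k$, uniform continuity of $\nabla f$ gives

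$$f(x_0+sy)=f(x_0)+s\langle\theta_k,y\rangle+o(s),$$

uniformly in $y\in Q$ and in the sub-stratum. Its contribution to the variance is therefore $s^{2d+2}\big(\ell(\xi)\|\theta_k\|_2^2+o(1)\big)$, where $s^d=1/(KM_k)$.

**Step 2: Convergence of the allocation.** Since $p_k\ge\eta/K$ and $K\le\sqrt n$, we have $M_k=(1+o(1))\,p_kn/S$ uniformly in $k$. Also $\hat g_k-\|\theta_k\|_2\to0$ uniformly. So the function equal to $Kp_k$ on $\Omega_k$ converges uniformly to $(1-\eta)s^*+\eta$, where

$$s^*=\|\nabla f\|_2^{\frac d{d+1}}\Big/\int_Q\|\nabla f\|_2^{\frac d{d+1}}$$

is the optimal allocation of [1]. Summing over the sub-strata,

$$n^{1+2/d}\operatorname{Var}\hat\mu_n\longrightarrow S^{1+2/d}\ell(\xi)\int_Q\frac{\|\nabla f\|_2^2}{\big((1-\eta)s^*+\eta\big)^{1+2/d}}\ \le\ \frac{S^{1+2/d}\ell(\xi)}{(1-\eta)^{1+2/d}}\,\mathcal N(\|\nabla f\|_2).\qquad\square$$
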